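# Split Closures of Conic Quadratic Sets: Undecidability and Arithmetic Finiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook, Kannan and Schrijver proved that finitely many split disjunctions generate the split closure of a rational polyhedron. We ask what remains of this theorem for rational conic quadratic sets. For several conic constraints we show that the split closure can encode any Diophantine equation. It is therefore undecidable whether the closure is finitely generated, conic quadratic representable, semialgebraic, or equal to the lift-and-project closure. This holds for bounded mixed 0-1 sets with a bounded number of variables and constraints. For a single strictly feasible constraint whose solution set contains no line, we characterize finite generation. If all variables of such a set are integer, we prove that its split closure is always generated by finitely many orbits of splits under the integral symmetries of the set.

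## 1 Introduction

We consider sets of the form

$$K:=\{x\in\mathbb R^n : A_ix-d_i\in L^{m_i}\text{ for } i=1,\dots,\ell\},\tag{1}$$

where the data are rational and $L^m:=\{y\in\mathbb R^m: y_m\ge\|(y_1,\dots,y_{m-1})\|\}$ is the Lorentz cone. Linear inequalities are the case $m=1$. The variables indexed by a set $I$ are integer constrained, and $K_I$ is the set of mixed integer points of $K$.

Let $\Lambda$ be the lattice of integer vectors supported on $I$. A *split* is a pair $(\pi,\pi_0)$ with $\pi\in\Lambda\setminus\{0\}$ and $\pi_0\in\mathbb Z$. Its *hull* is

$$\operatorname{conv}\{x\in K:\pi^Tx\le\pi_0\ \text{ or }\ \pi^Tx\ge\pi_0+1\},$$

and it *cuts off* the points of $K$ outside its hull. The *split closure* $S(K)$ is the intersection of all these hulls. A family of splits *generates* $S(K)$ if it cuts off every point of $K\setminus S(K)$. When the integer variables are confined to $[0,1]$, the *elementary* splits $(e_j,0)$, $j\in I$, define the *lift-and-project closure*.

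For rational polyhedra, $S(K)$ is finitely generated [4, 8]. One proof of polyhedrality, due to Andersen, Cornuéjols and Li [1], uses the equivalence of split cuts and intersection cuts. For a conic quadratic constraint, the hull of a single split is well understood. Andersen and Jensen [2] gave a closed formula for translated Lorentz cones, and related formulas appear in [5, 16]. Andersen and Jensen also showed that the equivalence used in [1] fails in the conic setting. This raises the question of whether the conic cuts, taken together, still have a finite description.

The closest result is due to Dadush, Dey and Vielma [10], who proved finite generation for compact strictly convex sets when all variables are integer. The same authors proved that the Chvátal-Gomory closure of every compact convex set is a rational polytope [11]. Our main result shows that split closures behave very differently.

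- **(Several constraints.)** From an integer polynomial $p$ one can compute a bounded set (1), with all $m_i\le3$ and all integer variables confined to $[0,1]$, with the following property. If $p$ has $\nu<\infty$ zeros in natural numbers, then $S(K)$ is generated by four elementary splits and $\nu$ further splits. If $p$ has infinitely many such zeros, then $S(K)$ is not semialgebraic (Theorem 4.2).

Consequently no algorithm can tell whether the split closure has a conic quadratic description (Corollary 4.3). Jeroslow [13] proved that integer programming with nonconvex quadratic constraints and unbounded variables is undecidable. Here the integer program itself can be solved by enumeration, and the Diophantine unknowns are the coefficients of the splits.

The situation is better for the sets $Q=\{x\in\mathbb R^n:Ax-d\in L^m\}$ studied in [2]. Assume that $n\ge2$, that $A$ has rank $n$, and that the constraint is strictly feasible.

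- **(One constraint, all variables integer.)** The closure $S(Q)$ is generated by finitely many orbits of splits under the group of affine maps that preserve both $Q$ and $\mathbb Z^n$ (Theorem 5.2).
- **(One constraint, any $I\neq\emptyset$.)** The closure $S(Q)$ is finitely generated in exactly three cases, all of which can be recognized from the data (Theorem 6.1).

Finite generation up to a group action was studied for integer points of cones by De Loera, Marsters, Xu and Zhang [12], who also consider Chvátal-Gomory cuts. Our proof for splits combines the formula of [2] with classical reduction theory [3, 7]. The undecidability proof uses two familiar objects: the mixed integer rounding inequality [17], and the square with vertices at the edge midpoints of $[0,1]^2$, known from rank lower bounds [9].

Sect. 2 shows that conic constraints can be imposed on a split closure without creating new cuts. Sect. 3 computes a slice of one particular closure, and Sect. 4 uses this slice to encode polynomial equations. Sects. 5 and 6 treat a single constraint. One local argument is deferred to the appendix.

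## 2 Reduction to a slice of the closure

We say that $x$ *survives* $\pi\in\Lambda$ if

$$x\in\operatorname{conv}\{a\in K:\pi^Ta\in\mathbb Z\}.$$

A segment that crosses a split can be shortened so that it ends on the two hyperplanes. Hence $x$ survives $\pi$ exactly when no split $(\pi,\pi_0)$ cuts it off, and $S(K)$ is the set of points that survive every $\pi$.

Adding a constraint to a set usually strengthens all of its split cuts. The following construction adds the constraint only to the closure.

Let $K_0\subseteq[-1,1]^N$ be a set of the form (1), with a given set of integer variables. Let $B\subseteq K_0\times\mathbb R^{N'}$ be a nonempty bounded set of the form (1). Write the constraints of $B$ as $h_i(y,v)\le0$, where $h_i$ is the norm of an affine map minus an affine function, and put $h:=\max(0,\max_ih_i)$. Let $\lambda\ge1$ be a rational Lipschitz constant of $h$ for the maximum norm. Put $\varepsilon:=1/(4\lambda)$ and $o:=(\frac12,\frac12)$.

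Define $K$ as the set of $(y,y',v,z,z')$, with $z,z'\in\mathbb R^2$, such that

$$y\in K_0,\qquad \|z-o\|_1+\varepsilon\|y-y'\|_\infty\le\tfrac12,\qquad \|z'-o\|_1+\varepsilon h(y',v)\le\tfrac12 .\tag{2}$$

The integer variables are those of $y$, together with $z$ and $z'$. The variables $y'$ and $v$ are continuous.

Expanding the maxima puts (2) in the form (1) without increasing the dimensions of the cones. The zero set $B$ of the convex function $h$ is nonempty and bounded, so all sublevel sets of $h$ are bounded. Thus $K$ is bounded. It also confines $z$ and $z'$ to $[0,1]^2$.

**Lemma 2.1** *We have*

$$S(K)=\{(y,y,v,o,o):(y,v)\in B,\ y\in S(K_0)\}.$$

*Suppose a family of splits of $K_0$ cuts off every $y\notin S(K_0)$ in the projection of $B$. Then this family and the four elementary splits on $z,z'$ generate $S(K)$.*

*Proof.* A point of $K$ with $z_1\in\{0,1\}$ has $z_2=\frac12$ and $y=y'$. A point with $z_1'\in\{0,1\}$ has $z_2'=\frac12$ and $(y',v)\in B$. The same holds with the indices exchanged. So the four elementary splits leave only points $(y,y,v,o,o)$ with $(y,v)\in B$. Moreover, the hull in $K$ of a split of $K_0$ projects into its hull in $K_0$.

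Both claims now follow if we show that $(y,y,v,o,o)\in S(K)$ whenever $(y,v)\in B$ and $y\in S(K_0)$. Consider an integer form $\pi^Ty+\sigma^Tz+\sigma'^Tz'$ in the integer variables. Write $y$ as a convex combination of points $a\in K_0$ with $\pi^Ta\in\mathbb Z$. We lift each $a$ as follows.

- If $\sigma^To+\sigma'^To\in\mathbb Z$, take $(a,y,v,o,o)$.
- If $\sigma^To\notin\mathbb Z$ and $\sigma'^To\in\mathbb Z$, choose $j$ with $\sigma_j$ odd and take the two points $(a,a,v,o\pm\frac12e_j,o)$.
- If $\sigma^To\in\mathbb Z$ and $\sigma'^To\notin\mathbb Z$, choose $j$ with $\sigma_j'$ odd and take the two points $(a,y,v,o,o\pm\frac12e_j)$.

These points lie in $K$, because $\varepsilon\|a-y\|_\infty\le\frac12$, $\varepsilon h(a,v)\le\frac12$ and $h(y,v)=0$. The form is integral on each of them, and $(y,y,v,o,o)$ lies in their convex hull. $\square$

## 3 Describing a slice of a split closure

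Fix $r\ge1$, and put $\alpha:=1/20$ and $\mu:=1/(100r)$. We use integer variables $w\in\mathbb R^3$, $t\in\mathbb R^r$ and continuous variables $x\in\mathbb R^r$, $\eta\in\mathbb R$. With the abbreviation $s:=w_1+w_2+w_3-1$, let $K_0$ be defined by

$$0\le w_i\le1,\qquad x_j^2\le t_j\le1,\qquad 0\le\eta\le1,\qquad \eta+s+2\sum_{j=1}^rx_j\ge\alpha .\tag{3}$$

We determine $S(K_0)$ on the box $W\subseteq K_0$ given by

$$w=(\tfrac12,\tfrac12,\tfrac12),\qquad x=0,\qquad 0\le t_j\le\mu^2/4,\qquad (1-\mu)\alpha/2\le\eta\le\alpha/2 .$$

For $k\in\mathbb R^r_{>0}$ let $\varphi(k):=\sum_j1/k_j$, and let $D:=\{k\in\mathbb Z^r_{>0}:\varphi(k)<\alpha\}$.

**Theorem 3.1** *A point of $W$ lies in $S(K_0)$ if and only if*

$$k^Tt+\frac{\eta}{\alpha-\varphi(k)}\ge\frac12\tag{4}$$

*for all $k\in D$. A point of $W$ that violates (4) is cut off by the split $s+k^Tt\le0\ \vee\ s+k^Tt\ge1$.*

*Proof.* Let $k\in D$ and $u:=s+k^Tt$. On $K_0$ we have $k_jt_j+1/k_j\ge2x_j$, and therefore $\eta+u\ge\alpha-\varphi(k)$. Hence the mixed integer rounding inequality

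$$\eta\ge(\alpha-\varphi(k))(1-u)$$

holds both for $u\le0$ and for $u\ge1$. On $W$ it is (4).

Conversely, let $y=(w,t,x,\eta)\in W$ satisfy all inequalities (4). The set $S(K_0)$ is closed, and increasing $t$ preserves (4). We may therefore assume $t>0$. Let $\sigma^Tw+k^Tt$ be any integer form. We show that $y$ survives it.

At a point with $x=0$, any coordinate $t_j$ can be replaced by $0$ or by $1$ without leaving $K_0$. In the first two cases we use this to make the terms $k_jt_j$ integral.

*Case 1: $\sigma\ne\pm(1,1,1)$.* It suffices to make $\sigma^Tw$ integral. If $\sum_i\sigma_i$ is even, it is integral already. Suppose the sum is odd. If $\sigma_i\ne\sigma_l$ for some $i,l$, move $w$ by $\pm(e_i-e_l)/(2(\sigma_i-\sigma_l))$. This leaves $s$ unchanged. If all $\sigma_i$ are equal, then $|\sigma_1|\ge3$. Move $w$ along $(1,1,1)$ so that $s$ changes by $\pm1/(2\sigma_1)$. This keeps $s\ge\frac13>\alpha$.

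In the remaining cases we may assume $\sigma=(1,1,1)$, so that the form is $u+1$ with $u=s+k^Tt$. All points used below have $w_1=w_2=w_3$, and we specify them through $s\in[-1,2]$.

*Case 2: $|k_j|t_j\ge\mu$ for some $j$.* It suffices to make $s+k_jt_j$ integral. Write $y=\mu y^1+(1-\mu)y^2$, where the pair $(t_j,\eta)$ is replaced by $(t_j/\mu,0)$ in $y^1$ and by $(0,\eta/(1-\mu))$ in $y^2$.

At $y^1$ we reach integral values by moving $t_j$ at most $1/|k_j|\le t_j/\mu$ in either direction. The point $y^2$ is the midpoint of the points where $(s,\eta)$ is replaced by $(0,2\eta/(1-\mu))$ and by $(1,0)$. All these points lie in $K_0$.

*Case 3: $|k_j|t_j<\mu$ for all $j$.* Put $\theta:=\frac12+k^Tt$ and $\bar\theta:=1-\theta$. Both lie in $[0.49,0.51]$. Let $\rho_j:=\sqrt{\theta t_j/\bar\theta}$, so that $0<\rho_j\le\mu$. Define

$$(\xi_j,k_j'):=\begin{cases}(1/k_j,\ k_j)&\text{if }k_j\rho_j\ge1,\\ (\rho_j,\ \lceil2/\rho_j\rceil)&\text{otherwise.}\end{cases}$$

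Then $k'\ge k$ and $0<1/k_j'\le\xi_j\le\rho_j$. In particular $\varphi(k')\le\sum_j\xi_j\le0.01$, so $k'\in D$.

Let $a$ be the point with

$$x_j(a)=\xi_j,\qquad t_j(a)=\xi_j^2,\qquad s(a)=-\sum_jk_j\xi_j^2,\qquad \eta(a)=\alpha-s(a)-2\sum_j\xi_j,$$

and let $b:=(y-\bar\theta a)/\theta$. Then $y=\bar\theta a+\theta b$, $u(a)=0$ and $u(b)=1$. It remains to prove $a,b\in K_0$.

We have $|s(a)|\le(\theta/\bar\theta)\sum_j|k_j|t_j<0.011$. This gives $0\le\eta(a)\le1$ and hence $a\in K_0$. The condition $x_j(b)^2\le t_j(b)$ is equivalent to $\xi_j\le\rho_j$. Furthermore,

$$t_j(b)\le1,\qquad \eta(b)\le1,\qquad 0.9\le s(b)\le1.1,\qquad 2\sum_jx_j(b)\ge-0.03 .$$

Thus $b\in K_0$ provided $\eta(b)\ge0$, that is, provided $\eta\ge\bar\theta\eta(a)$. Now

$$\bar\theta\eta(a)=\frac\alpha2-\sum_jg_j,\qquad\text{where } g_j:=\alpha k_jt_j-\bar\theta k_j\xi_j^2+2\bar\theta\xi_j .$$

We claim that $g_j\ge\alpha k_j't_j+\bar\theta/k_j'$. Equality holds if $k_j\rho_j\ge1$. Otherwise $\bar\theta\xi_j^2=\theta t_j$, $k_j<1/\xi_j$ and $2/\xi_j\le k_j'\le3/\xi_j$, and so

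$$g_j=2\bar\theta\xi_j-(\theta-\alpha)k_jt_j\ \ge\ \bar\theta\xi_j\ \ge\ \Big(\frac{3\alpha}\theta+\frac12\Big)\bar\theta\xi_j\ \ge\ \alpha k_j't_j+\frac{\bar\theta}{k_j'} .$$

Sum over $j$ and use $\bar\theta\ge\frac12-k'^Tt$. This gives

$$\bar\theta\eta(a)\le(\alpha-\varphi(k'))\big(\tfrac12-k'^Tt\big)\le\eta,$$

where the last step is (4) for $k'$. $\square$

## 4 Encoding Diophantine equations

Theorem 3.1 provides one cut for each $k\in D$. We now construct a conic quadratic set on which the cut for $k$ is redundant unless $k$ solves a given equation.

Let $p$ be an integer polynomial with unknowns in $\mathbb N=\{0,1,\dots\}$. Introduce new unknowns for intermediate results, using $2XY=(X+Y)^2-X^2-Y^2$ for products. This turns $p=0$ into a system of linear equations and equations $X_l=X_i^2$.

Next substitute $k_i=X_i+M$. Replace each equation $X_l=X_i^2$ by

$$k_{l'}=k_i^2,\qquad k_{l'}=(k_l-M)+2M(k_i-M)+M^2,$$

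where $k_{l'}$ is a new unknown. The total number $r$ of unknowns does not depend on $M$, and we choose $M:=5000r^2$. The result is a system in $k\in\mathbb Z^r$ whose conditions have the forms

$$a^Tk\ge a_0\quad(a,a_0\text{ integral})\qquad\text{and}\qquad k_l=k_i^2\quad(l\neq i),\tag{5}$$

and which includes $k_j\ge M$ for every $j$. Its solution set $Z$ is contained in $D$ and is in bijection with the zeros of $p$.

Consider the closed convex set

$$H:=\Big\{(k,c,\omega)\in\mathbb R^{2r+1}_{\ge0}: k_jc_j\ge1\text{ for all }j,\quad \omega\Big(\alpha-\sum_jc_j\Big)\ge1\Big\}.$$

For $k\in D$ let $\zeta^k\in H$ be the point with first component $k$, with $c_j=1/k_j$ and with $\omega=1/(\alpha-\varphi(k))$.

Each way of violating a condition (5) can be expressed by a convex inequality:

$$a^Tk\le a_0-\tfrac12,\qquad k_i^2\le k_l-1,\qquad c_i^2+\frac1{1+c_l}\le1 .\tag{6}$$

Indeed, at $\zeta^k$ the third inequality says $k_i^2\ge k_l+1$. Let $G_1,\dots,G_J$ be the nonempty sets obtained by intersecting $H$ with one of the inequalities (6). Emptiness can be tested by quantifier elimination. For $k\in D$ we then have

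$$k\notin Z\iff\zeta^k\in G_1\cup\dots\cup G_J .\tag{7}$$

Identify $W$ with a box in the space of $(t,\eta)$, and define

$$P:=\{(t,\eta)\in W: k^Tt+\omega\eta\ge\tfrac12\text{ for all }(k,c,\omega)\in G_1\cup\dots\cup G_J\}.$$

**Lemma 4.1** *One can compute a nonempty bounded set $B$ of the form (1), with all $m_i\le3$, whose projection is $P$.*

*Proof.* Each $G_i$ is described by a rational system $E\zeta-b\in\mathcal C$, where $\mathcal C$ is a product of Lorentz cones of dimension at most three. The third inequality in (6) needs one auxiliary variable.

These systems are strictly feasible. For the first inequality in (6), this holds because $H$ projects onto the open set $\{k>0:\varphi(k)<\alpha\}$. For the second, take all $k_j$ large and $k_l$ much larger than $k_i^2$. For the third, take all $c_j$ small and $c_i$ much smaller than $c_l$. In each case the remaining coordinates can be chosen to satisfy the constraints strictly.

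By conic duality [6], the inequality $k^Tt+\omega\eta\ge\frac12$ holds on $G_i$ if and only if there is $v\in\mathcal C$ such that $b^Tv\ge\frac12$ and $v^TE\zeta=k^Tt+\omega\eta$ identically in $\zeta$. Let $B$ consist of the points of $W$ together with one such $v$ for each $i$.

If $\bar\zeta$ is strictly feasible, then $v^T(E\bar\zeta-b)\le\bar k^Tt+\bar\omega\eta-\frac12$. This bounds $v$. Finally $\omega\ge1/\alpha$ on $H$, so $P$ contains the points of $W$ with $\eta=\alpha/2$. $\square$

**Theorem 4.2** *There is an algorithm that maps an integer polynomial $p$ to a bounded set $K$ of the form (1), with all $m_i\le3$ and all integer variables confined to $[0,1]$, such that the following hold.*

*(i) If $p$ has $\nu<\infty$ zeros in natural numbers, then $S(K)$ is generated by four elementary splits and $\nu$ further splits.*

*(ii) If $p$ has infinitely many zeros in natural numbers, then $S(K)$ is not semialgebraic.*

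*Proof.* Let $K$ be the set (2), formed from the set $K_0$ in (3) and the set $B$ of Lemma 4.1. By (7), the points of $P$ satisfy (4) for every $k\in D\setminus Z$. Theorem 3.1 therefore gives

$$T:=P\cap S(K_0)=\{(t,\eta)\in P:\text{(4) holds for all }k\in Z\}.$$

Part (i) now follows from Theorem 3.1 and Lemma 2.1. That lemma also shows that $T$ is a projection of $S(K)$.

For (ii) we show that every $k\in Z$ gives a facet of $T$. Consider the point

$$t_j^*:=\frac1{2\alpha k_j^2},\qquad \eta^*:=\frac{(\alpha-\varphi(k))^2}{2\alpha}.$$

It lies in the interior of the box $W$, because $k_j\ge5000r^2$. The function

$$\kappa\mapsto\kappa^Tt^*+\frac{\eta^*}{\alpha-\varphi(\kappa)}$$

is strictly convex on $\{\kappa>0:\varphi(\kappa)<\alpha\}$. At $\kappa=k$ its gradient vanishes and its value is $\frac12$. Hence the linear function $(\kappa,c,\omega)\mapsto\kappa^Tt^*+\omega\eta^*$ has minimum $\frac12$ on $H$, attained only at $\zeta^k$. Its sublevel sets in $H$ are compact.

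The set $G_1\cup\dots\cup G_J\cup\{\zeta^{k'}:k'\in Z\setminus\{k\}\}$ is closed, and by (7) it does not contain $\zeta^k$. On this set the linear function is therefore at least $\frac12+\delta$ for some $\delta>0$. All coordinates in $H$ are nonnegative and $(t^*,\eta^*)>0$, so the corresponding inequalities remain valid in a neighborhood of $(t^*,\eta^*)$. In that neighborhood $T$ coincides with the halfspace (4).

Distinct vectors $k\in Z$ give distinct facets. A semialgebraic convex body has only finitely many facets, since their unit normals form a set that is both countable and semialgebraic. So if $Z$ is infinite, neither $T$ nor $S(K)$ is semialgebraic. $\square$

**Corollary 4.3** *There is a constant $n_0$ such that each of the following questions is undecidable for bounded mixed 0-1 sets (1) with at most $n_0$ variables, at most $n_0$ constraints and all $m_i\le 3$.*

*(i) Is $S(K)$ equal to the lift-and-project closure?*

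*(ii) Is $S(K)$ finitely generated?*

*(iii) Is $S(K)$ conic quadratic representable, with auxiliary variables allowed?*

*(iv) Is $S(K)$ semialgebraic?*

*Proof.* Each property implies the next. For the step from (ii) to (iii), recall that the convex hull of two compact conic quadratic representable sets is again representable [6].

By Matiyasevich's theorem [15] there is a fixed integer polynomial $p(a,X)$ for which it is undecidable, given $a\in\mathbb N$, whether $p(a,X)=0$ has a solution in natural numbers. Add an unknown that does not occur in $p$, so that the number of solutions is zero or infinite. Apply Theorem 4.2. The numbers of variables and constraints are bounded independently of $a$. If there is no solution, then (i) holds. Otherwise (iv) fails. $\square$

The sets (2) contain no mixed integer point, but this is not essential. Replace $K$ by $\{(\lambda x,\lambda):x\in K,\ 0\le\lambda\le1\}$, with $\lambda$ integer. The origin is now feasible. The new closure contains the origin and $S(K)\times\{1\}$. The splits $\pi^Tx-\pi_0\lambda\le0\ \vee\ \pi^Tx-\pi_0\lambda\ge1$, taken over any generating family for $S(K)$, cut the set down to the convex hull of these points. So Theorem 4.2 and Corollary 4.3 also hold for feasible sets.

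## 5 A single conic quadratic constraint

In this section and the next, $Q=\{x\in\mathbb R^n:Ax-d\in L^m\}$ has rational data. **We assume that $n\ge2$, that $\operatorname{rank}A=n$, and that $Ax-d\in\operatorname{int}L^m$ for some $x$.**

Let $g(x):=(Ax-d)_m^2-\sum_{i<m}(Ax-d)_i^2$, and let $q$ be its quadratic part. There are three possibilities.

- If $q$ is negative definite, then $Q$ is an *ellipsoid*.
- If $q$ is singular, then $Q$ is a *paraboloid*.
- Otherwise $q$ has signature $(1,n-1)$, and

$$Q=\{f+y:y\in C,\ q(y)\ge\gamma\},\tag{8}$$

where $f$ is rational, $\gamma\ge0$, and $C$ is one of the two convex cones that form $\{q\ge0\}$. We call $Q$ a *cone* if $\gamma=0$ and a *hyperboloid* if $\gamma>0$.

Call $X\subseteq Q$ *tame* if finitely many splits cut off all of $X\setminus S(Q)$. Let $Q_\delta$ be the set of points of $Q$ at distance at least $\delta$ from $\partial Q$. The following lemma is proved in the appendix. For pure integer ellipsoids, part (iii) is due to [10].

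**Lemma 5.1** *Let $I$ be arbitrary.*

*(i) For $\delta>0$, every bounded subset of $\operatorname{conv}(Q_I\cup Q_\delta)$ is tame.*

*(ii) An extreme point of $Q$ outside $Q_I$ has a neighborhood that is cut off by one split.*

*(iii) If $Q$ is not a cone, then every bounded subset of $Q$ is tame.*

We need three known facts about the sets (8). Let $q^*$ be the form dual to $q$, and put $N(\pi):=-q^*(\pi)$.

**(A)** [2, Lemma 2.1, Corollary 2.4, Theorem 4.4] Let $Q$ be a cone. Only splits with $\rho:=\pi^Tf-\pi_0\in(0,1)$ cut off points. If $N(\pi)\le0$, then up to reversing the split, $\pi$ is nonnegative on $C$, and $f+y$ is cut off exactly when $\pi^Ty<1-\rho$. If $N(\pi)>0$, then $f+y\in Q$ is cut off exactly when

$$4\rho(1-\rho)(\rho+\pi^Ty)(1-\rho-\pi^Ty)>N(\pi)\,q(y).\tag{9}$$

In particular $S(Q)$ is closed.

**(B)** [3, Ch. II]; see also [14]. Let $\Gamma_0$ have finite index in the group of matrices in $GL_n(\mathbb Z)$ that preserve $q$ and $C$. There is a cone $\Pi$, generated by finitely many rational vectors of $C$, with $\operatorname{int}C\subseteq\Gamma_0\Pi$.

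**(C)** [7, Theorem 6.9] For each $c\neq0$, the vectors $\pi\in\mathbb Z^n$ with $N(\pi)=c$ form finitely many orbits under $\Gamma_0$.

Let $\Gamma$ be the group of affine bijections that preserve $Q$ and $\mathbb Z^n$. When all variables are integer, $\Gamma$ permutes the splits and preserves $S(Q)$.

**Theorem 5.2** *Under the assumptions of this section, suppose all variables are integer. Then $S(Q)$ is generated by finitely many $\Gamma$-orbits of splits.*

*Proof.* For an ellipsoid this is Lemma 5.1(iii). We note that $Q_{\sqrt n}\subseteq\operatorname{conv}Q_I\subseteq S(Q)$, because each point lies in a unit lattice cube.

*Paraboloids.* In suitable rational affine coordinates, $Q=\{(t,v):t\ge v^TRv\}$ with $R$ rational and positive definite. The maps

$$(t,v)\mapsto(t+2a^TRv+a^TRa,\ v+a)$$

belong to $\Gamma$ for all $a$ in a sublattice of $\mathbb Z^{n-1}$ of finite index. They move every point into a fixed region where $v$ is bounded. In this region the points with large $t$ lie in $Q_{\sqrt n}$. The other points form a bounded set, which is tame.

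*Setup for the sets (8).* If $Q$ is a cone we may assume $f\notin\mathbb Z^n$, since otherwise $S(Q)=Q$ by (A). Let $\Gamma_0$ consist of the matrices $U\in GL_n(\mathbb Z)$ that preserve $q$ and $C$ and are congruent to the identity modulo a common denominator of $f$. The maps $x\mapsto f+U(x-f)$ lie in $\Gamma$.

It suffices to cut off all points of $(Q\cap(f+\Pi))\setminus S(Q)$ with finitely many $\Gamma_0$-orbits. By (B), the intersection $S'$ of their hulls then agrees with $S(Q)$ on $f+\operatorname{int}C$. For a hyperboloid this set contains $Q$. For a cone, $S'$ is convex and contains an interior lattice point of $Q$. Hence $S'$ lies in the closure of $S'\cap\operatorname{int}Q$, and therefore in $S(Q)$.

Subdivide $\Pi$ barycentrically. Each resulting cone has at most one generator on $\partial C$, and we treat these cones separately.

Let $\Pi'$ be the cone spanned by the generators in $\operatorname{int}C$. If $y\in\Pi'$ is long enough, then $f+y+C\subseteq Q_{\sqrt n}$. So we may assume that $y$ is bounded. If there is no generator on $\partial C$, Lemma 5.1 finishes the argument, by (iii) for a hyperboloid and by (ii) and (i) for a cone.

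Otherwise let $r\in\partial C$ be the primitive integer generator. We must treat the points

$$x=f+sr+y\in Q,\qquad s\ge0,\quad y\in\Pi'\text{ bounded}.$$

Let $\beta\in\mathbb Z^n$ be the primitive inner normal of $C$ along $r$, and put $t:=\beta^Ty$. Then $\|y\|=O(t)$. If $Q$ is a cone, any set of such points with $s$ bounded and $t$ bounded away from zero lies in some $Q_\delta$, and is tame.

Let $t_0\in(0,1]$ satisfy $\beta^Tf+t_0\in\mathbb Z$. We claim that for every bound on $\|y\|$ there is $s_0>0$ such that

$$f+sr+y\in\operatorname{conv}Q_I\qquad\text{whenever } s\ge s_0\text{ and }\beta^Ty\ge t_0 .\tag{10}$$

To see this, use a lattice basis in which $\beta$ is a coordinate. Then $f+y$ is a convex combination of lattice points $z$ from a bounded set, all with $\beta^T(z-f)\ge t_0$. The value $q(z-f+jr)$ is affine in $j$, and its slope is a positive multiple of $\beta^T(z-f)$. So $z+jr\in Q_I$ for all large integers $j$, which proves (10).

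*Case 1: $Q$ is a hyperboloid, or $\beta^Tf\notin\mathbb Z$.* One split with normal $\beta$ cuts off all points with $t<t_0$. By (10), the remaining points outside $S(Q)$ have bounded $s$. They form a tame set.

From now on $Q$ is a cone and $\beta^Tf\in\mathbb Z$, so $t_0=1$.

*Case 2: the line $f+\mathbb Rr$ contains a lattice point.* Let $z=f+s_1r$ be the one with $0<s_1<1$. Choose $\pi\in\mathbb Z^n$ with $\pi^Tr=1$. After adding a large multiple of $\beta$, we may assume that $\pi$ is nonnegative on $C$. The split $(\pi,\pi^Tz-1)$ gives $\pi^Tx\ge\pi^Tz$, and thus $s\ge s_1-O(t)$.

The remaining points with $t=0$ lie in $\operatorname{conv}Q_I$. Those with $t\ge1$ form a tame set by (10). For $0<t<1$ write

$$x=(1-t)\Big(f+\frac{s-ts_0}{1-t}\,r\Big)+t\Big(f+s_0r+\frac yt\Big),$$

where $s_0$ is chosen in (10) for the bounded vectors $y/t$. If $s\ge s_1+ts_0$, both points in parentheses lie in $\operatorname{conv}Q_I$.

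We are left with points that satisfy $|s-s_1|\le c_1t$ for a constant $c_1\ge1$. Put $\tau:=s_1/c_1$. Those with $t\ge\tau$ form a tame set. If $t<\tau$, then $x$ lies on the segment from $z$ to

$$z+\frac\tau t(x-z)=f+s'r+\frac\tau t\,y,\qquad 0\le s'\le2s_1 .$$

These endpoints lie in a fixed $Q_\delta$, so Lemma 5.1(i) applies.

*Case 3: the line $f+\mathbb Rr$ contains no lattice point.* Then there is $\pi_1\in\mathbb Z^n$ with $\pi_1^Tr=0$ and $\pi_1^Tf\notin\mathbb Z$. It is not a multiple of $\beta$, so $N(\pi_1)>0$. Since $\pi_1^T(x-f)=O(t)$, inequality (9) bounds $q(x-f)$ away from zero on the points with small $t$ that survive $\pi_1$. For the other values of $t$ we have $q(x-f)\ge q(y)$, which is also bounded away from zero. So after adding one split we may assume $q(x-f)\ge c_2>0$.

The points with $s\le1$ now form a tame set. Suppose that $s>1$ and that a split with normal $\pi$ cuts off $x$. We claim $N(\pi)>0$. Otherwise, by (A), we may assume that $\pi$ is nonnegative on $C$ and $s\,\pi^Tr<1$. Then $\pi^Tr=0$, so $\pi$ is an integer multiple of $\beta$ and $\pi^Tf\in\mathbb Z$. This contradicts (A).

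Inequality (9) now gives $0<N(\pi)<1/(4c_2)$. The rational form $N$ takes only finitely many values in this range on $\mathbb Z^n$, and $\pi_0=\lfloor\pi^Tf\rfloor$ is determined by $\pi$. By (C), these splits form finitely many orbits. $\square$

## 6 When finitely many splits suffice

For one constraint, question (ii) of Corollary 4.3 has an explicit answer.

**Theorem 6.1** *Let $Q$ satisfy the assumptions of Sect. 5, and let $I\neq\emptyset$. Then $S(Q)$ is finitely generated if and only if one of the following holds.*

*(i) $Q$ is an ellipsoid.*

*(ii) $Q$ is a cone, and $f\in Q_I$ or $|I|=1$.*

*(iii) $n=|I|=2$, the set $Q$ has the form (8), and the extreme rays of $C$ are rational.*

*Proof.* Condition (i) suffices by Lemma 5.1(iii). In (ii), fact (A) gives $S(Q)=Q$ if $f\in Q_I$. If $I=\{j\}$, the splits with normal $e_j$ yield $\operatorname{conv}Q_I$, and at most one of them cuts off points. In (iii), the group $\Gamma_0$ permutes the two primitive generators of $C$. It is therefore finite, and the proof of Theorem 5.2 gives a finite family.

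Conversely, suppose that finitely many splits generate $S(Q)$.

Let $Q$ be a paraboloid or a hyperboloid. The points of $\partial Q\setminus Q_I$ are dense in $\partial Q$, and they are cut off by Lemma 5.1(ii). So finitely many slabs $\pi_0\le\pi^Tx\le\pi_0+1$ cover $\partial Q$. For a paraboloid this is impossible, since for generic $v$ the curve $\lambda\mapsto(\lambda^2v^TRv,\lambda v)$ eventually leaves all of them. For a hyperboloid, each extreme ray of $C$ must be orthogonal to one of the finitely many normals. This forces (iii).

Finally let $Q$ be a cone that satisfies neither (ii) nor (iii). Then $C$ has an extreme ray $r$ with $\pi^Tr\ne0$ for all $\pi\in\Lambda\setminus\{0\}$. For $n=2$ take an irrational ray, and for $n\ge3$ note that countably many hyperplanes cannot cover $\partial C$.

The lattice $\Lambda_0:=\{\pi\in\Lambda:\pi^Tf\in\mathbb Z\}$ has rank at least two, so its values on $r$ are dense in $\mathbb R$. Fix $\pi_1\in\Lambda\setminus\Lambda_0$. For every $s\ge0$, some $\pi\in\pi_1+\Lambda_0$ takes no integer value on the segment $[f,f+sr]$. The ray $f+\mathbb R_+r$ is a face of $Q$, so $f+sr$ does not survive $\pi$. Thus the whole ray is cut off. But each slab meets the ray in a bounded set, which is a contradiction. $\square$

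The following example shows that Theorem 5.2 needs its assumption that all variables are integer.

**Example 6.2** Let $Q:=\{(x,t)\in\mathbb R^2\times\mathbb R:t\ge\|x-(\frac12,\frac12)\|\}$, with $x$ integer and $t$ continuous. By Theorem 6.1, $S(Q)$ is not finitely generated. An affine bijection that preserves $Q$ and $\mathbb Z^2\times\mathbb R$ fixes the apex and the direction of the $t$-axis. It therefore acts on $x$ as a similarity that preserves $\mathbb Z^2$ and fixes $(\frac12,\frac12)$. There are only eight such maps. Every orbit of splits is finite, so finitely many orbits do not generate $S(Q)$.

## References

[1] Andersen, K., Cornuéjols, G., Li, Y. Split closure and intersection cuts. *Mathematical Programming* **102** (2005), 457–493.

[2] Andersen, K., Jensen, A.N. Intersection cuts for mixed integer conic quadratic sets. *IPCO 2013*, LNCS **7801**, 37–48.

[3] Ash, A., Mumford, D., Rapoport, M., Tai, Y.-S. *Smooth Compactifications of Locally Symmetric Varieties.* Cambridge University Press, 2nd edition (2010).

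[4] Averkov, G. On finitely generated closures in the theory of cutting planes. *Discrete Optimization* **9** (2012), 209–215.

[5] Belotti, P., Góez, J.C., Pólik, I., Ralphs, T.K., Terlaky, T. A conic representation of the convex hull of disjunctive sets and conic cuts for integer second order cone optimization. COR@L Technical Report 12T-009, Lehigh University (2012).

[6] Ben-Tal, A., Nemirovski, A. *Lectures on Modern Convex Optimization.* SIAM (2001).

[7] Borel, A., Harish-Chandra. Arithmetic subgroups of algebraic groups. *Annals of Mathematics* **75** (1962), 485–535.

[8] Cook, W., Kannan, R., Schrijver, A. Chvátal closures for mixed integer programming problems. *Mathematical Programming* **47** (1990), 155–174.

[9] Cornuéjols, G., Li, Y. On the rank of mixed 0,1 polyhedra. *Mathematical Programming* **91** (2002), 391–397.

[10] Dadush, D., Dey, S.S., Vielma, J.P. The split closure of a strictly convex body. *Operations Research Letters* **39** (2011), 121–126.

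[11] Dadush, D., Dey, S.S., Vielma, J.P. On the Chvátal-Gomory closure of a compact convex set. *Mathematical Programming* **145** (2014), 327–348.

[12] De Loera, J.A., Marsters, B., Xu, L., Zhang, S. Integer points in arbitrary convex cones: the case of the PSD and SOC cones. arXiv:2403.09927 (2024).

[13] Jeroslow, R.G. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research* **21** (1973), 221–224.

[14] Looijenga, E. Discrete automorphism groups of convex cones of finite type. arXiv:0908.0165 (2009).

[15] Matiyasevich, Y. *Hilbert's Tenth Problem.* MIT Press (1993).

[16] Modaresi, S., Kılınç, M.R., Vielma, J.P. Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. *Mathematical Programming* **155** (2016), 575–611.

[17] Nemhauser, G., Wolsey, L. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming* **46** (1990), 379–390.

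## 7 Appendix: Proof of Lemma 5.1

(i) If $\|\pi\|\ge1/\delta$, then from any point of $Q_\delta$ we reach integral values of $\pi$ by moving at most $\delta$ in the directions $\pm\pi$. Hence all of $\operatorname{conv}(Q_I\cup Q_\delta)$ survives $\pi$. Only finitely many splits with $\|\pi\|<1/\delta$ have a slab that meets a given bounded set.

(ii) Let $z$ be extreme, with $z_j\notin\mathbb Z$ for some $j\in I$. Suppose points arbitrarily close to $z$ survive $e_j$. Each of them is the midpoint of a segment in $Q$ of a fixed positive length. Passing to a limit contradicts the extremality of $z$.

(iii) By compactness it suffices to find a tame neighborhood in $Q$ of each $z\in Q$. Since $Q$ is strictly convex, parts (i) and (ii) leave only the case $z\in\partial Q\cap Q_I$. All constants below depend only on $Q$ and $z$.

We choose finitely many splits so that every $x\notin Q_I$ near $z$ that they do not cut off has the following property:

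(∗) There is $z'\in\partial Q\cap Q_I$ with $\|x-z'\|=O(\|x-z\|)$ such that the angle between $x-z'$ and the tangent hyperplane at $z'$ is bounded away from zero.

This suffices. The boundary is smooth, so $Q$ contains a ball of fixed radius tangent at $z'$. The ray from $z'$ through $x$ meets this ball in a chord whose length is bounded below and whose midpoint lies in a fixed $Q_\delta$. For $x$ close to $z$, the point $x$ lies between $z'$ and this midpoint, and (i) applies.

*Suppose $\nabla g(z)$ is supported on $I$.* The form $q$ is negative definite on the tangent hyperplane at $z$. Hence $z$ is the unique stationary point of $g$ on the rational affine space $\{x:x_j=z_j\text{ for }j\in I\}$, and so $z$ is rational. A positive multiple $\pi$ of $\nabla g(z)$ therefore lies in $\Lambda$.

The set $Q\cap\{\pi^Tx\le\pi^Tz\}$ equals $\{z\}$. Consequently the parallel slice $Q\cap\{\pi^Tx=\pi^Tz+1\}$ is bounded. Every point near $z$ in the hull of the split $(\pi,\pi^Tz)$ equals $z$ or lies on a segment from $z$ to this slice. This gives (∗) with $z'=z$.

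*Suppose $\partial g/\partial x_l(z)\ne0$ for some $l\notin I$.* Use the splits $(e_j,z_j)$ and $(e_j,z_j-1)$ for $j\in I$. Let $\rho:=\max_{j\in I}|x_j-z_j|\in(0,\frac12)$, and let $\Delta$ denote the distance to $\partial Q$, which is concave on $Q$.

For an index $j$ that attains $\rho$, we have $x=(1-\rho)a+\rho b$ with $a,b\in Q$, $a_j=z_j$ and $|b_j-z_j|=1$. Thus $\|x-a\|\ge\rho$ and $\|b-x\|\ge\frac12$. Let $x'$ be the point of $[x,b]$ at distance $\frac14$ from $x$. It is the midpoint of a segment of length $\frac12$ in a bounded part of $Q$. Strict convexity and compactness give $\Delta(x')\ge c$ for a constant $c>0$. By concavity,

$$\Delta(x)\ge\frac{\|x-a\|}{\|x-a\|+1/4}\,\Delta(x')\ge c\rho .$$

Replace the integer coordinates of $x$ by those of $z$, and call the result $\bar x$. Then $\|\bar x-x\|$ and $|g(\bar x)|$ are both $O(\Delta(x))$. Changing the $l$-th coordinate of $\bar x$ by $O(|g(\bar x)|)$ gives a point $z'\in\partial Q\cap Q_I$ with $\|x-z'\|=O(\Delta(x))$. The distance from $x$ to the tangent hyperplane at $z'$ is at least $\Delta(x)$, and $\Delta(x)\le\|x-z\|$. This proves (∗). $\square$
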